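# The Complexity of the Likelihood in Temporal Poisson Square Root Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Poisson square root graphical models (TPSQRs) are fitted by pseudo-likelihood, which avoids their partition function. We ask whether that partition function is in fact hard to compute, given that time is one-dimensional and that all subjects share one finite template. For every fixed template, we give a deterministic quasi-polynomial algorithm that either evaluates the log-likelihood of a subject to a prescribed accuracy or certifies that it lies below a prescribed polynomial cutoff. No assumption is made on the time stamps or on the strength of the interactions. If the template only excites or only inhibits, the cutoff can be removed. If it does both, the cutoff cannot in general be removed: for a fixed template with two event types and weights in $\{-1,0,1\}$, it is NP-hard to approximate the log-likelihood of $n$ timespans even within an additive error of $\exp(n^{1-\delta})$.

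## 1 Introduction

Longitudinal event data (LED), such as the prescriptions and diagnoses in a health record, arrive irregularly. Years may pass without an event, and a hospital stay may then produce hundreds. Geng et al. (2018) introduced TPSQRs to describe how event types excite or inhibit one another in such data. A TPSQR converts the time stamps of each subject into a Poisson square root graphical model (PSQR, Inouye et al. 2016) by means of a shared template.

Neither paper gives a guarantee for computing the likelihood. Inouye et al. estimate it by annealed importance sampling, and Geng et al. replace it by a pseudo-likelihood. This raises a question: *once the template is fixed, is the likelihood of a TPSQR actually intractable?*

General results do not settle the matter. The junction tree algorithm (Lauritzen & Spiegelhalter, 1988) is exponential in the treewidth, and one burst of events can make the treewidth linear in the length of the record. The counts are also unbounded. Methods for nearly low-rank Ising models (Koehler et al., 2022) are exponential in the number of large eigenvalues, which here can grow with the duration of the record. In the other direction, approximate counting is intractable for repulsive two-state models (Sly & Sun, 2012), and #BIS-hard for attractive ones with mixed fields (Goldberg & Jerrum, 2007). These reductions are free to choose the graph. A reduction for a fixed TPSQR may choose only the times and types of events.

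We answer the question with three results.

- **Every template.** The log-likelihood can be computed in quasi-polynomial time unless it lies below a polynomial cutoff, in which case the algorithm may instead certify that fact. This holds however densely the events are packed.
- **Templates of one sign.** No cutoff is needed. For excitatory templates this is so even though typical counts can be exponentially large.
- **Templates of both signs.** Without a cutoff the problem can be NP-hard, already with two event types, or with a single time window. Approximate sampling is hard as well.

The closest antecedent of our reduction is due to Lerner & Parr (2001), who encode subset sum in a chain of conditionally Gaussian variables. They write the input numbers into the parameters of the model. Our parameters are fixed, so Gaussian variables of exponential precision have to be built from bursts of events. Baeumer & Kresin (2026) show a different computational consequence of combining excitation with inhibition, namely that stationarity of signed ReLU Hawkes processes is undecidable. Our algorithms merge similar states of a dynamic program, an idea from approximation schemes for knapsack problems (Ibarra & Kim, 1975; Gopalan et al., 2011). The work lies in showing that few states survive.

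## 2 Background

### 2.1 Longitudinal Event Data

There are $p$ event types. The history of a subject is divided into $n$ *spans*, which are maximal runs of events of one type. Span $j$ starts at time $t_j$, has type $o_j$, and contains $x_j\in\mathbb N=\{0,1,\dots\}$ events after its first. Thus $t_1<\dots<t_n$ and $o_j\ne o_{j+1}$. We call $(t_j,o_j)_{j\le n}$ a *record*.

### 2.2 Template Parameterization

A *template* consists of thresholds $0=\tau_0<\dots<\tau_L$, intercepts $\omega_1,\dots,\omega_p$, and weights $w_{oo'l}$ for $o\ne o'$ and $1\le l\le L$. As in the parameterization written out by Geng et al., spans of the same type do not interact.

For $j<k$, put $\theta_{jk}=\theta_{kj}=w_{o_jo_kl}$ if $o_j\neq o_k$ and $\tau_{l-1}\le t_k-t_j<\tau_l$. All other entries of the matrix $\Theta$ are zero. Two spans are *neighbors* if $\theta_{jk}\ne0$. With $\mu_j:=\omega_{o_j}$, the TPSQR is

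$$
\mathrm P(x)=f(x)e^{-A},\qquad 
f(x):=\frac{\exp\big(\mu^\top\sqrt x+\tfrac12\sqrt x^{\top}\Theta\sqrt x\big)}{\prod_j x_j!},\qquad 
A:=\log\sum_{x\in\mathbb N^n}f(x),
$$

where square roots are taken entrywise. Since $\log f(x)$ is explicit, evaluating the log-likelihood amounts to evaluating $A$. In particular, $\log\mathrm P(0)=-A$.

Throughout, the template is rational and fixed, and the input is a record with rational times. If the template were part of the input, every PSQR would be an instance, with $p=n$. The constants $C$ and $O(\cdot)$ may depend on the template. Running times omit the polynomial cost of reading the time stamps.

## 3 Likelihood Evaluation

### 3.1 Arbitrary Templates

**Theorem 1.** *Fix any template. Given a record, $\varepsilon\in(0,1)$ and an integer $K\ge1$, a deterministic algorithm either returns $A$ within $\varepsilon$ or correctly reports that $A>K$. Its running time is $\nu^{O(\log^2\nu)}$, where $\nu=\lceil nK/\varepsilon\rceil$.*

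Suppose a subject has $n_{\rm ev}=n+\sum_jx_j$ raw events. Then $\log f(x)\le Cn_{\rm ev}^2$, so we may apply the theorem with cutoff $K+Cn_{\rm ev}^2$.

**Corollary 1.** *In time quasi-polynomial in $n_{\rm ev}K/\varepsilon$, one can either compute $\log\mathrm P(x)$ within $\varepsilon$ or certify that $\log\mathrm P(x)<-K$.*

Two facts drive the algorithm. Unless $A$ is large, only a few spans in each window can take part in an excitatory interaction. The other spans are only inhibited, and logarithmically many active neighbors suffice to silence them.

### 3.2 Templates of One Sign

**Theorem 2.** *Fix a template, with arbitrary intercepts, and let $\nu=\lceil n/\varepsilon\rceil$. Then $A$ can be computed deterministically within $\varepsilon$ in time*

1. *$\nu^{O(\log\nu)}$, if all weights are nonpositive;*
2. *$\nu^{O(\log^3\nu)}$, if all weights are nonnegative.*

The second part needs a different method, because $A$ can be exponential in $n$. We locate the large counts by concave maximization and integrate them out as Gaussian variables. This creates interactions of unlimited range among the remaining counts. We show that these interactions have polylogarithmic approximate rank across every cut in time.

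### 3.3 Hardness

**Theorem 3.** *There are two choices of thresholds and of weights in $\{-1,0,1\}$, one with $p=2$ and one with $L=1$, for each of which the following holds with any fixed intercepts.*

1. *For every $\delta\in(0,1)$, it is NP-hard to compute $A$ within additive error $\exp(n^{1-\delta})$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the counts, written in binary, within total variation distance $1/2$.*

The error in part 1 is close to the largest possible, since $0\le A\le e^{Cn}$ for every record. Theorem 3 shows that neither the cutoff in Theorem 1 nor the sign condition in Theorem 2 can be dropped, unless NP has quasi-polynomial algorithms. The hard records have exponentially large typical counts, as Theorem 1 leads one to expect.

In the reduction, a burst of mutually exciting spans settles at an exponentially high level. Its fluctuations are governed, to exponential precision, by a quadratic form with integer coefficients. Weights of opposite signs couple the fluctuations of different bursts while cancelling their levels. A sequence of bursts can then perform binary arithmetic. All proofs are in the Appendix.

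## 4 Conclusion

For a fixed template, irregular time stamps alone do not prevent quasi-polynomial evaluation of the TPSQR likelihood. The obstruction requires excitation, inhibition and a very large log-partition function together.

These are complexity results. The exponents of the algorithms depend on the template, and the hard templates are large. We leave open whether quasi-polynomial time can be improved to polynomial time, which individual templates of mixed sign are hard, and whether Theorem 1 extends to interactions between spans of the same type.

## 5 Appendix

Section 5.1 lists the standard facts we use. Section 5.2 proves lemmas valid for all templates, and Section 5.3 prepares the excitatory algorithm and the reduction. The theorems are proved in Sections 5.4–5.6.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $w_0$ for the least nonzero absolute weight (or $1$ if there is none). By enlarging $\nu$, we assume that it exceeds a sufficiently large constant. Real numbers are computed to $\mathrm{poly}(\nu)$ bits, and large positive quantities are stored through their logarithms. All numerical comparisons below have enough slack for this.

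### 5.1 Standard Facts

Let $U(y):=y^2\log y^2-y^2$, with $U(0)=0$. Then $U\ge-1$, $U'(y)=4y\log y$, and $U''(y)=4\log y+4$. Stirling's formula gives, for $x\in\mathbb N$,

$$
0\le\log x!-U(\sqrt x)\le1+\log(1+x), \tag{1}
$$

and for $x\geq1$ the middle expression equals $\frac12\log(2\pi x)+O(1/x)$.

The ellipsoid method maximizes an efficiently computable concave Lipschitz function on a box within $2^{-B}$. It takes time polynomial in $B$, the dimension, and the bit lengths of the box and of the Lipschitz constant (Grötschel et al., 1988).

PARTITION is NP-complete (Karp, 1972): given multiples $a_1,\dots,a_q\in[0,1)$ of $2^{-b}$, decide whether $a^\top\sigma=0$ for some $\sigma\in\{\pm1\}^q$.

### 5.2 Technical Lemmas

**Lemma 1.** *For $Y>0$ and $d\ge-Y$,*
$$U(Y+d)=U(Y)+(4Y\log Y)\,d+(2\log Y+2)\,d^2+r(Y,d),$$
*where $r(Y,d)\ge-d^2$ and $|r(Y,d)|\le|d|^3/Y$.*

*Proof.* Taylor's formula gives $r=4d^2\int_0^1(1-u)\log(1+ud/Y)\,du$. If $d\ge0$, the logarithm lies in $[0,ud/Y]$. If $d<0$, concavity places it in $[(|d|/Y)\log(1-u),0]$. Now use $\int_0^1(1-u)\log(1-u)\,du=-1/4$ and $|d|\le Y$. ∎

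For $y\in[0,\infty)^n$, define
$$\Phi_0(y):=\tfrac12y^\top\Theta y-\sum_jU(y_j),\qquad\Phi(y):=\mu^\top y+\Phi_0(y),\qquad\Phi^*:=\sup\Phi .$$
By (1), $f(x)\le e^{\Phi(\sqrt x)}$.

**Lemma 2.** *The supremum is attained, $0\le\Phi^*\le e^{Cn}$, and*
$$\Phi(y)\le4\Phi(y/2)+Cn-|y|^2. \tag{2}$$
*Moreover, $|A-\Phi^*|\le Cn^2$, and for every $g\ge0$,*
$$\mathrm P\big(\Phi(\sqrt x)\le\Phi^*-g\big)\le e^{Cn^2-g/2}. \tag{3}$$

*Proof.* The first two claims follow from $\Phi(0)=0$ and $\Phi(y)\le\sum_j(C+Cny_j^2-y_j^2\log y_j^2)$. Inequality (2) follows from the identity $\Phi(y)=4\Phi(y/2)-\mu^\top y-(\log4)|y|^2$.

Hence $\Phi(y)\le B-|y|^2$ for some $2\le B\le e^{Cn}$. If $\Phi(\sqrt x)\le\Phi^*-g$, averaging these two bounds with weights $1/B$ and $1-1/B$ gives
$$\Phi(\sqrt x)\le\Phi^*-g/2+1-\textstyle\sum_jx_j/B .$$
The sum of $f$ over all such $x$ is therefore at most $e^{\Phi^*-g/2+1}(1+B)^n$. Taking $g=0$ gives $A\le\Phi^*+Cn^2$.

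Let $y^*$ be a maximizer, so that $|y^*|^2\le B$, and put $x_j=\lfloor (y_j^*)^2\rfloor$. Passing from $y^*$ to $\sqrt x$ moves each coordinate by at most $1$. Only positive coordinates move, and in those the gradient vanishes. Since $U''\le Cn$ on $(0,\sqrt B]$ and $\|\Theta\|\le Cn$, we get $\Phi(\sqrt x)\ge\Phi^*-Cn^2$. By (1), $A\ge\log f(x)\ge\Phi^*-Cn^2$. Dividing the sum in the previous paragraph by $e^A$ gives (3). ∎

Cut the time axis into half-open *cells* of length $\frac12\min_l(\tau_l-\tau_{l-1})$. A *class* is the set of spans of one type in one cell, ordered by time.

**Lemma 3.** *Each class interacts with $O(1)$ classes. For two classes $\mathcal C,\mathcal C'$, the entries $\theta_{jk}$ with $j\in\mathcal C$ and $k\in\mathcal C'$ take at most two values, determined by comparing $t_k-t_j$ with one threshold. Consequently, the neighbors of a span within a class form an initial or final segment of that class. So do its neighbors of positive weight.*

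*Proof.* Interactions have range $\tau_L$, which gives the first claim. Within one cell, all lags are below $\tau_1$, so the weight depends only on which span comes first. For two different cells, the order is fixed and the lags lie in an open interval containing at most one $\tau_l$. ∎

Next, consider a sum $Z$, over words of length at most $n$, of a product of positive one-letter and two-letter factors. Each letter ranges over a finite alphabet. For a prefix $u$ of length $i$, let $G_i(u)$ be the sum, over its continuations, of the product of the factors that involve a position beyond $i$.

**Lemma 4.** *Suppose a test accepts a pair of prefixes $u,u'$ of length $i$ only if $|\log G_i(u)-\log G_i(u')|\le\eta$. Suppose also that every family of prefixes of equal length with no accepted pair has at most $R$ members. Then $\log Z$ can be computed within $n\eta$, using a number of operations and tests polynomial in $n$, $R$ and the alphabet sizes.*

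*Proof.* Maintain a list of prefixes with coefficients $c(u)$, such that $\sum_uc(u)G_i(u)$ is within a factor $e^{i\eta}$ of $Z$. Extend each prefix by every letter, multiplying its coefficient by the factors whose last position is $i+1$. This leaves the sum unchanged.

Now scan the new list. If a prefix forms an accepted pair with one already retained, add its coefficient to the retained one and discard it. This changes the sum by a factor of at most $e^\eta$ and leaves at most $R$ prefixes. For complete words, $G=1$. ∎

### 5.3 Auxiliary Results

**Lemma 5.** *Suppose that all weights are nonnegative. Then $\Phi_0$ has a maximizer $Y$ with $1\le Y_j\le e^{Cn}$, computable to $B$ bits in time $\mathrm{poly}(n,B)$. Put $\lambda_j:=4\log Y_j$ and $H:=\mathrm{diag}(\lambda_j+4)-\Theta$. Then*
$$\lambda_jY_j=\sum_k\theta_{jk}Y_k,\qquad H\succeq4I, \tag{4}$$
*and whenever $Y+d\geq0$,*
$$\Phi(Y+d)=\Phi(Y)+\mu^\top d-\tfrac12d^\top Hd-\sum_jr(Y_j,d_j)\le\Phi(Y)+\mu^\top d-|d|^2. \tag{5}$$

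*Proof.* The function $\Phi_0$ is strictly increasing in each coordinate on $[0,1]$, so a maximizer has $Y_j\ge1$. Stationarity gives the equation in (4). At the largest coordinate, that equation gives $\lambda_j\le Cn$. It also gives
$$d^\top(H-4I)d=\sum_{j<k}\theta_{jk}Y_jY_k\,(d_j/Y_j-d_k/Y_k)^2\ge0 .$$
Lemma 1 now yields (5).

Since $\sqrt{x_jx_k}$ and $x_j-x_j\log x_j$ are concave, so is $x\mapsto\Phi_0(\sqrt x)$. Apply the ellipsoid method on $[1,e^{Cn}]^n$. By (5), $\Phi_0(Y)-\Phi_0(y)\ge|y-Y|^2$, so a point of nearly optimal value is close to $Y$. ∎

Fix a cut between two consecutive spans. For a matrix $X$ whose rows and columns are indexed by sets of spans, let $\mathrm{cr}(X)$ be the rank of the block with rows after the cut and columns before it. Block multiplication shows that $\mathrm{cr}(X+X')$ and $\mathrm{cr}(XX')$ are both at most $\mathrm{cr}(X)+\mathrm{cr}(X')$.

Also, $\mathrm{cr}(X^{-1})=\mathrm{cr}(X)$ (Fiedler & Markham, 1986). Indeed, if $V$ is the space of vectors supported before the cut, the two blocks have kernels $V\cap XV$ and $V\cap X^{-1}V$, which are isomorphic.

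The next lemma is in the spirit of low-rank approximations to inverses of elliptic operators (Bebendorf & Hackbusch, 2003).

**Lemma 6.** *In the setting of Lemma 5, let $\nu\ge n$. Split the spans into sets $S$ and $T$, with $Y_j\le2\nu^9$ on $S$, and put*
$$J:=\Theta_{SS}+\Theta_{ST}H_{TT}^{-1}\Theta_{TS}.$$
*There is a matrix $J'$ with $\|J-J'\|\le\nu^{-9}$ and $\mathrm{cr}(J')=O(\log^3\nu)$ at every cut.*

*Proof.* **Step 1: each class contains $O(\log^2\nu)$ non-isolated spans of $S$.** Let $j\in S$ have a neighbor $k$. By (4), $Y_k\le\lambda_jY_j/w_0\le\nu^{10}$. Likewise, every neighbor $k'$ of $k$ has $Y_{k'}\le\nu^{11}$. Thus $\lambda_k$ and $\lambda_{k'}$ are $O(\log\nu)$.

Equation (4) at $k'$ gives $Y_{k'}\ge w_0Y_k/\lambda_{k'}$. Substituting into (4) at $k$ shows that $k$ has $O(\log^2\nu)$ neighbors. By Lemma 3, $j$ is among the first or last $O(\log^2\nu)$ spans of its class.

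**Step 2: the normalized blocks have small Frobenius norm.** Let $D=\mathrm{diag}(\lambda_j+4)_{j\in T}$ and $M=D^{-1/2}\Theta_{TT}D^{-1/2}$. We have $4I\preceq D\preceq CnI$. By (4), $M\prec I$ and $\|(I-M)^{-1}\|\le Cn$. Since $M$ is symmetric and entrywise nonnegative, $\|M\|\le1$.

Put $\alpha_j=D_{jj}^{-1/2}$. By Lemma 3, the block of $M$ between two classes splits into at most two staircases. In a staircase, after ordering the rows suitably, row $j$ has entries $w\alpha_j\alpha_k$ for $k\in N_j$, where $N_1\supseteq N_2\supseteq\cdots$.

We use the rectangle test for Hardy operators (Muckenhoupt, 1972). Let $e_j=\alpha_1^2+\dots+\alpha_j^2$. The rectangle $\{1,\dots,j\}\times N_j$ is a submatrix of $M$ of rank at most one, so
$$w^2e_j\sum_{k\in N_j}\alpha_k^2\le1 .$$
The squared Frobenius norm of the staircase is therefore at most
$$\sum_j\alpha_j^2/e_j\le1+\log(e_{\rm last}/e_1)=O(\log\nu).$$

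**Step 3: approximation of the inverse.** Truncate the singular value decomposition of each block at a sufficiently small constant. Each class interacts with $O(1)$ others, so this gives $M=M_0+M_1$, where $\|M_0\|\le1/2$ and every block of $M_1$ has rank $O(\log\nu)$. Both matrices connect only cells at distance $O(1)$.

Let $\rho=\lceil20\log_2\nu\rceil$, $P=\sum_{0\le i<\rho}M_0^i$, and $E=D^{-1/2}\Theta_{TS}$. Then $P^{-1}=(I-M_0)(I-M_0^\rho)^{-1}$, so $P^{-1}-M_1$ is within $O(2^{-\rho})$ of $I-M$. It is therefore invertible, and its inverse is within $O(n^22^{-\rho})$ of $(I-M)^{-1}$. Since $J=\Theta_{SS}+E^\top(I-M)^{-1}E$ and $\|E\|\le Cn$, the matrix
$$J':=\Theta_{SS}+E^\top(I-PM_1)^{-1}(PE)$$
satisfies $\|J-J'\|\le\nu^{-9}$.

The matrices $\Theta_{SS}$, $E^\top$, $PE$ and $PM_1$ connect only cells at distance $O(\rho)$. In each of the first three, the nonzero rows or the nonzero columns are indexed by non-isolated spans of $S$. By Step 1, their cut ranks are $O(\rho\log^2\nu)$. The columns of $M_1$ within $O(\rho)$ cells of the cut have rank $O(\rho\log\nu)$, which bounds $\mathrm{cr}(I-PM_1)$. The rules for $\mathrm{cr}$ complete the proof. ∎

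The remaining two lemmas serve the reduction.

**Lemma 7.** *From a PARTITION instance one can construct, in polynomial time, a nonnegative quadratic form*
$$Q(s,\varphi)=2\sum_{i=1}^qs_i^2+\sum_{v=1}^ND_v\varphi_v^2-2\sum_{\{u,v\}}c_{uv}z_uz_v,\qquad z=(s,\varphi), \tag{6}$$
*where $qb\le N\le Cqb$ and the last sum is over pairs of distinct variables. It has the following properties.*

1. *The $D_v$ are integers between $2$ and an absolute constant $D_*$, and $c_{uv}\in\{-1,0,1\}$. The variables can be given two colors and arranged in layers of bounded size, so that $c_{uv}\ne0$ only for different colors in equal or consecutive layers.*
2. *$(a^\top s)^2\le2NQ$ and $|\varphi|^2\le16N^2(Q+|s|^2)$.*
3. *If $a^\top s=0$, then $Q(s,\varphi)=0$ for some $\varphi$.*

*Proof.* Write $a_i=\sum_{k=1}^ba_{ik}2^{k-b-1}$ with bits $a_{ik}$. For each step $t=(i-1)b+k$, introduce variables $\alpha_t,\beta_t,\gamma_t$ and the three residuals
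$$
\alpha_t-1_{k=1}s_i-1_{k>1}\alpha_{t-1},\qquad 
2\beta_t-1_{k>1}\beta_{t-1}-a_{ik}\alpha_t,\qquad 
\gamma_t-\gamma_{t-1}-1_{k=b}\beta_t,
$$
where $\gamma_0=0$. When these vanish, $\beta_{ib}=a_is_i$ and $\gamma_{qb}=a^\top s$. Add the final residual $\gamma_{qb}$.

The sum of the squared residuals has cross terms $2\zeta z_uz_v$, with bounded nonzero integers $\zeta$. For each such term, introduce $2|\zeta|$ *mediators* $\psi$, each with residual
$$\sqrt2\,\big(\psi-\tfrac12(z_u-\mathrm{sign}(\zeta)z_v)\big).$$
Their squares cancel the cross term and add $|\zeta|$ to the coefficients of $z_u^2$ and $z_v^2$. Each mediator has diagonal coefficient $2$, and couplings $c=\pm1$ to $z_u$ and $z_v$.

Let $Q$ be the sum of all squared residuals, and let $\varphi$ list all variables other than $s$. Each $s_i^2$ has coefficient $2$, and every other square has coefficient at least $2$. Give the mediators one color and the remaining variables the other. Use the steps as layers, placing $s_i$ in step $(i-1)b+1$ and each mediator in the step that produced it. This proves property 1, and solving the residual equations in order proves property 3.

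There are $N+1$ residuals, so the sum $e$ of their absolute values is at most $\sqrt{2NQ}$. Following the recursions gives $|a^\top s|\le e$ and $|\alpha_t|,|\beta_t|,|\gamma_t|\le\sum_i|s_i|+e$. Each mediator is at most $\sum_i|s_i|+2e$ in absolute value. Property 2 follows. ∎

Call a weighted graph *$\Gamma$-layered* if its vertices are divided into groups, each colored $1$ or $2$, and the groups are divided into layers of at most $\Gamma$ groups, with the following property. The weight between two vertices depends only on their groups and lies in $\{-1,0,1\}$. It vanishes unless the groups have different colors and lie in equal or consecutive layers.

**Lemma 8.** *For each $\Gamma$, there are a template with $L=1$ and a template with $p=2$, both with weights in $\{-1,0,1\}$, that realize every $\Gamma$-layered graph. That is, one can construct in polynomial time a record whose matrix $\Theta$ is the given graph together with at most as many isolated spans.*

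*Proof.* Label a group by its color, the parity of its layer, its index within the layer, and its lists of weights to all indices of its own layer and of the next. Number the possible labels $1,\dots,P$, where $P$ depends only on $\Gamma$.

Define $w(\ell,\ell')=0$ if the colors agree. Otherwise, read the weight to the index of $\ell'$ from the first list of $\ell$ if the parities agree, and from the second list if they differ. This recovers the weight from any group to a group in the same or the next layer.

*One window.* Use the labels as event types, with $\tau_1=1$ and weights $w(\ell,\ell')$. Place the vertices of layer $i$ at distinct times in $[0.6i,\,0.6i+0.1]$. Exactly the equal and consecutive layers are within range. Separate consecutive spans by spans of one extra type whose weights are zero.

*Two types.* Let $\Delta=2^{P+4}$, $L=3\Delta/2$ and $\tau_l=l$. A group with label $\ell$ in layer $i$ receives twice as many spans as it has vertices. They have types $1,2,\dots,1,2$ and lie in $[i\Delta+2^\ell,\,i\Delta+2^\ell+0.1]$. The spans whose type equals the color of the group represent its vertices, and the others are fillers.

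Layers at distance at least two are out of range. For any other pair of distinct groups, with the earlier labeled $\ell$ and the later $\ell'$, we have $\ell\ne\ell'$. Their lags are within $0.1$ of the positive even integer
$$g=e\Delta+2^{\ell'}-2^\ell,\qquad e\in\{0,1\},$$
and $g$ determines $(\ell,\ell')$. Whenever the two colors differ, assign the weight $w(\ell,\ell')$ to the ordered pair of types (color of $\ell$, color of $\ell'$) in the two windows covering $[g-1,g+1)$. Set all other weights to zero. The representing spans then have the required weights, and the fillers are isolated. ∎

### 5.4 Proof of Theorem 1

**Truncate the counts.** Let $A'$ be the logarithm of the sum of $f$ over $\{0,\dots,\nu^6\}^n$, so that $0\le A'\le A$. We claim that
$$A\le A'+\nu^{-2}\qquad\text{or}\qquad A'>K+1. \tag{7}$$
Let $y^*$ maximize $\Phi$. If $|y^*|^2\le\nu^4$, then $\Phi^*=O(\nu^5)$, and (2) gives $f(x)\le\exp(O(\nu^5)-\sum_jx_j)$. The omitted terms then sum to at most $\nu^{-2}$, which is the first alternative.

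Otherwise, halve $y^*$ repeatedly until its squared norm is at most $\nu^4$. By (2), if $\Phi(y)\ge0$ and $|y|^2>\nu^4$, then $\Phi(y/2)\ge\nu^4/5$. The final point $y$ therefore has $\Phi(y)\ge\nu^4/5$. On the nonnegative part of the ball of radius $\nu^2$, we have $|\nabla\Phi|=O(\nu^3)$, so rounding to $x_j=\lfloor y_j^2\rfloor$ loses $O(\nu^{7/2})$. By (1), $A'\ge\nu^4/6>K+1$. This proves (7).

It suffices to compute $A'$ within $\varepsilon/2$. We report $A>K$ if the estimate exceeds $K+1/2$, and otherwise return the estimate.

**Bound the excitation.** Suppose a span has $d$ neighbors of positive weight in one class. These neighbors share a type, so they do not interact. Give the span the count $d\nu$, give these neighbors the count $\nu$, and set all other counts to zero. Since $d\le\nu$,
$$A\ge\log f(x)\ge d\nu\,\big(w_0\sqrt d-C-3\log\nu\big).$$
If $d\ge(4\log\nu/w_0)^2$, this exceeds $K$, and we report $A>K$.

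Otherwise, call a span *excited* if it has a neighbor of positive weight. By Lemma 3, every excited span is among the first or last $O(\log^2\nu)$ spans of its class.

**Merge prefixes.** For a prefix $u$ of length $i$, the quantity $G_i(u)$ depends only on the fields
$$h_k(u)=\sum_{j\le i}\theta_{jk}\sqrt{u_j},\qquad k>i.$$
Only $O(1)$ classes take part in interactions across the cut. Let $B=\lceil(\max_o|\omega_o|+4\log\nu)/w_0\rceil$. The *key* of $u$ records, for each of these classes:

- the fields at its excited spans after the cut, rounded to multiples of $\nu^{-7}$;
- the positions and values of the first $B$ and last $B$ nonzero counts of $u$ in the class, or all of them if there are fewer.

There are $\nu^{O(\log^2\nu)}$ keys. Suppose that $u$ and $u'$ have the same key. Since $\sqrt{x_k}\le\nu^3$, the differences between their fields at excited spans change $\log G_i$ by $O(\nu^{-3})$.

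Let $k>i$ be a span that is not excited, so that all its weights are nonpositive. If it has at least $B$ recorded neighbors, its field is at most $-Bw_0$ under both prefixes. Call such a span *silenced*. Otherwise, the segment property in Lemma 3 implies that all its neighbors with nonzero counts in either prefix are recorded, so $h_k(u)=h_k(u')$.

Given all other counts, a silenced span is nonzero with probability at most
$$\sum_{x\ge1}\frac{e^{-4\sqrt x\log\nu}}{x!}\le2\nu^{-4}.$$
Forcing all silenced spans to zero therefore changes $\log G_i$ by $O(\nu^{-3})$ under either prefix, and it removes the dependence on their fields. Hence $|\log G_i(u)-\log G_i(u')|=O(\nu^{-3})$.

Lemma 4, with equality of keys as the test, computes $A'$ within $O(\nu^{-2})\le\varepsilon/2$ in the stated time. ∎

### 5.5 Proof of Theorem 2

If all weights are nonpositive, then $A\le Cn$. Apply Theorem 1 with $K=\lceil Cn\rceil$. No span is excited, so there are only $\nu^{O(\log\nu)}$ keys. This proves part 1.

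For part 2, use the notation of Lemma 5 and write $d=\sqrt x-Y$.

**Localize the counts.** If $|d|>\nu^2$, then (5) gives $\Phi(\sqrt x)\le\Phi^*-\nu^4/2$. By (3), restricting to the box $\max_j|d_j|\le\nu^2$ changes $A$ by $O(\nu^{-2})$.

**Integrate the large counts.** Split the spans so that $Y_j\le2\nu^9$ on $S$ and $Y_j\ge\nu^9$ on $T$. By (5),
$$f(x)=\exp\big(\Phi(Y)+\mu^\top d-\tfrac12d^\top Hd\big)\prod_jg_j(x_j),\qquad 
g_j(x_j):=\frac{e^{U(\sqrt{x_j})-r(Y_j,d_j)}}{x_j!}\le e^{d_j^2}.$$
For $j\in T$ and $x$ in the box, Lemma 1 gives $|r(Y_j,d_j)|\le\nu^{-3}$. Stirling's formula then gives
$$g_j(x_j)=\sqrt{2/\pi}\,\big(\sqrt{x_j+1}-\sqrt{x_j}\big)\big(1+O(\nu^{-3})\big).$$
As the coordinates $Y_j+d_j$, $j\in T$, range over the intervals $[\sqrt{x_j},\sqrt{x_j+1})$, the quadratic exponent varies by $O(n^2\nu^2\nu^{-9})$. Up to a factor $1+O(\nu^{-2})$, the sum over $x_T$ can thus be replaced by $(2/\pi)^{|T|/2}$ times an integral over $d_T$. Its domain contains the cube $\max_{j\in T}|d_j|\le\nu^2-1$.

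Extend this integral to $\mathbb R^T$. In the added region, the integrand, including the factors $g_j$ for $j\in S$, is at most
$$\exp\big(\Phi(Y)+\mu^\top d-|d|^2\big)\le\exp\big(\Phi(Y)-\nu^4/4-|d_T|^2/4\big).$$
Each count in $S$ has at most $\nu^{19}$ possible values, and $A\ge\Phi(Y)-Cn^2$. The extension therefore adds at most $\nu^{-2}e^A$ in total.

Evaluating the Gaussian integral gives
$$
A=\Phi(Y)+|T|\log2-\tfrac12\log\det H_{TT}+\tfrac12\mu_T^\top H_{TT}^{-1}\mu_T+\log Z+O(\nu^{-2}),
$$
where
$$Z=\sum_{x_S}\ \prod_{j\in S}\tilde g_j(x_j)\,\exp\Big(\sum_{j<k}J_{jk}d_jd_k\Big).$$
Here $x_S$ ranges over the box and $J$ is the matrix of Lemma 6. The explicit factors $\tilde g_j$ absorb $g_j$ and the linear and diagonal terms. Everything other than $\log Z$ is computable in polynomial time.

**Merge prefixes.** For a prefix $u$ in the sum $Z$, the quantity $G_i(u)$ depends only on $h(u)=J_{>i,\le i}\,d_{\le i}$. Accept a pair if $|h(u)-h(u')|\le\nu^{-5}$. Since $|d_S|\le\nu^{5/2}$, this is a valid test in Lemma 4 with $\eta=\nu^{-5/2}$.

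By Lemma 6, all the vectors $h(u)$ lie within $\nu^{-6}$ of a subspace of dimension $O(\log^3\nu)$. Their norms are $O(\nu^5)$, because $\|J\|\le Cn^2$. Projecting onto the subspace and comparing volumes shows that a $\nu^{-5}$-separated family has at most $\nu^{O(\log^3\nu)}$ members. Lemma 4 now gives $A$ within $O(\nu^{-3/2})\le\varepsilon$ in the stated time. ∎

### 5.6 Proof of Theorem 3

**Construct the record.** Take the form $Q$ of Lemma 7. We may assume that $N$ is large. Fix an integer $c\ge2$ with $(1+3/c)(1-\delta)<1$, and set
$$m=N^c,\qquad\kappa=128\,D_*!\,N^2m,\qquad\lambda=\kappa-4,\qquad Y=e^{\lambda/4},\qquad Y_0=e^{m/2}.$$
In this section $Y$ is a scalar. Build a weighted graph as follows.

- For each $s_i$, create two sets $S_i^+$ and $S_i^-$ of $m$ vertices each.
- For each $\varphi_v$, create a *burst*: a complete bipartite graph with $\lambda$ vertices on each side and weights $+1$. In its left side, mark disjoint sets $S_v^+$ and $S_v^-$, each of size $\kappa/(2D_v)$. They fit because $D_v\ge2$.
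- For each pair of variables $u,v$ and signs $\sigma,\sigma'$, join $S_u^\sigma$ to $S_v^{\sigma'}$ completely, with weight $\sigma\sigma'c_{uv}$.

Use as groups the sets $S_u^\pm$, the unmarked parts of the left sides, and the right sides. A right side receives the color opposite to its variable, and all other groups receive the color of their variable. The graph is then $\Gamma$-layered for an absolute constant $\Gamma$. Lemma 8 turns it into a record, for either template, with $n=O(N^3m)$ spans.

For $y\ge0$, define $z=(s,\varphi)$ by $z_u=\sum_{j\in S_u^+}y_j-\sum_{j\in S_u^-}y_j$. Leave out the isolated spans for now. By (6),
$$-\Phi_0(y)=\tfrac12Q(z)+\sum_vR_v+\sum_iV_i, \tag{8}$$
where
$$R_v=\sum_{j\in\text{burst }v}U(y_j)-\Big(\sum_{\rm left}y_j\Big)\Big(\sum_{\rm right}y_j\Big)-\tfrac12D_v\varphi_v^2,\qquad 
V_i=\sum_{j\in S_i^+\cup S_i^-}U(y_j)-s_i^2 .$$

**Bound $R_v$.** On burst $v$, write $y=Y\mathbf 1+d^{(v)}$. Let $e_v$ be the unit vector in the direction $\mathbf 1_{S_v^+}-\mathbf 1_{S_v^-}$, and let $d^{(v)}_\perp$ be the component of $d^{(v)}$ orthogonal to it. The sizes of the marked sets give $\frac12D_v\varphi_v^2=\frac\kappa2(e_v^\top d^{(v)})^2$. Since $e_v$ is orthogonal to the indicators of both sides,
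$$\Big(\sum_{\rm left}d^{(v)}_j\Big)\Big(\sum_{\rm right}d^{(v)}_j\Big)\le\tfrac\lambda2|d^{(v)}_\perp|^2 .$$
Apply Lemma 1. The linear terms cancel because $4\log Y=\lambda$, and the quadratic coefficient is $\kappa/2$. Thus
$$R_v\ge-2\lambda Y^2+2|d^{(v)}_\perp|^2+\sum_jr(Y,d^{(v)}_j), \tag{9}$$
with equality when $d^{(v)}_\perp=0$.

**Bound $V_i$.** Let $\sigma_i$ be the sign of $s_i$, taking $+1$ at zero. Let $P\ge P'$ be the sums of $y$ over $S_i^{\sigma_i}$ and $S_i^{-\sigma_i}$. Lemma 1 at $Y_0$ and the Cauchy–Schwarz inequality give
$$\sum_{j\in S_i^{\sigma_i}}U(y_j)-P^2\ge-mY_0^2+\sum_{j\in S_i^{\sigma_i}}(y_j-Y_0)^2 .$$
Also, $P^2-s_i^2=P'(2P-P')\ge P'^2$ and $U\ge-1$. Let $E_i$ be the squared distance from $y$, restricted to $S_i^+\cup S_i^-$, to the vector $Y_0\mathbf 1_{S_i^{\sigma_i}}$. Then
$$V_i\ge-mY_0^2-m+E_i,\qquad|s_i-\sigma_imY_0|\le\sqrt{2mE_i}. \tag{10}$$
If $E_i=0$, then $V_i=-mY_0^2$.

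**Control the remainders.** Let $d$ collect the vectors $d^{(v)}$, and define the *defect*
$$\Xi(y):=\tfrac12Q(z)+2\sum_v|d^{(v)}_\perp|^2+\sum_iE_i .$$
By (10), $|s|^2\le2qm^2Y_0^2+4m\sum_iE_i$. Lemma 7 and the choice of $\kappa$ then give
$$
|d|^2=\sum_v|d^{(v)}_\perp|^2+\sum_v\frac{D_v\varphi_v^2}{\kappa}
\le\sum_v|d^{(v)}_\perp|^2+\frac{Q+|s|^2}{8m}
\le\frac\Xi2+qmY_0^2. \tag{11}
$$
If $\Xi\ge4qmY_0^2$, the remainders in (9), summed over all bursts, are at least $-|d|^2\ge-3\Xi/4$. Otherwise, $|d|^2\le3qmY_0^2$, and their absolute values sum to at most $|d|^3/Y\le1$.

Now restore the intercepts and the isolated spans. Each isolated span contributes at most $C$ to $\Phi$, and contributes zero when $y_j=0$. Let $\bar\mu$ be the sum of the intercepts over all bursts. By (11), the intercept term of the non-isolated spans differs from $\bar\mu Y$ by at most
$$C\sqrt n\,\big(\sqrt\Xi+\sqrt{qm}\,Y_0\big)\le\Xi/8+O(nY_0).$$
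Put $F:=2\lambda NY^2+qmY_0^2+\bar\mu Y$, which is computable within $1$ in polynomial time. Combining (8)–(11), we obtain
$$\Phi(y)\le F-\Xi(y)/8+CnY_0\qquad\text{for all }y\ge0. \tag{12}$$

**Separate the instances.** Suppose that $a^\top\sigma=0$. Use the vector $Y_0\mathbf 1_{S_i^{\sigma_i}}$ for each $i$, so that $s=mY_0\sigma$. Choose $\varphi$ with $Q(s,\varphi)=0$, and realize each $\varphi_v$ by a multiple $d^{(v)}$ of $e_v$. Then $\Xi=0$, and the calculation in (11) gives $|d|\le Y$, so $y\ge0$. Set the isolated coordinates to zero. The equality cases above give
$$\Phi^*\ge F-CnY_0. \tag{13}$$

For any instance and any $y\geq0$, with $\sigma$ the signs of $s$, Lemma 7 and (10) give
$$mY_0\,|a^\top\sigma|\le\sqrt{2NQ}+\Big(2mq\sum_iE_i\Big)^{1/2}\le\sqrt{6Nm\,\Xi}.$$
Since $a^\top\sigma$ is a multiple of $2^{-b}$,
$$\Xi(y)<\Xi_0:=\frac{e^m4^{-b}}{6N}\quad\Longrightarrow\quad a^\top\sigma=0. \tag{14}$$

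By Lemma 2 and (13), a solvable instance has $A\ge F-C(nY_0+n^2)$. By Lemma 2, (12) and (14), an unsolvable instance has $A\le F-\Xi_0/8+C(nY_0+n^2)$. Since $b\le N\le\sqrt m$, the gap between these bounds is at least $e^{0.9m}$ for large $N$. On the other hand, $n=O(m^{1+3/c})$, so $n^{1-\delta}=o(m)$. An estimate of $A$ within $\exp(n^{1-\delta})$ therefore decides PARTITION. This proves part 1.

**Rule out sampling.** For a solvable instance, (3), (12) and (13) show that $\Xi(\sqrt x)<\Xi_0$ with probability $1-o(1)$. On this event, the signs of the $s_i$ solve the instance by (14). They can be computed from $x$ in polynomial time, because (10) gives $|s_i|\ge mY_0/2$.

A polynomial-time sampler within total variation distance $1/2$ would thus produce a solution with probability at least $1/3$. Proposed solutions can be checked exactly, so PARTITION would lie in RP. This proves part 2. ∎
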